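# Gaussian noise is least favorable under finite covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a general comparison between inference under heavy tails and inference in the Gaussian location model. The data are $n$ independent vectors whose unknown law satisfies only a covariance bound. Their mean lies in an arbitrary set, in any dimension, and can be localized to within a small fraction of the noise level of one observation. We show that any bounded functional of the mean can then be estimated with essentially the Gaussian minimax squared risk at sample size $(1-o(1))n$. Any finite family of composite hypotheses can be tested with essentially at most twice the Gaussian error probability at that sample size. For the mean itself, we add a confidence term whose constant is optimal. Sharp constants and sharp detection thresholds therefore carry over from Gaussian data to data with two moments.

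## 1 Introduction

Many of the sharpest results in learning theory and statistics concern the Gaussian location model. They include exact minimax constants under structural constraints, exact detection thresholds, and optimal estimators of non-smooth functionals. Since the work of Catoni [4], a central question has been how much of this theory survives when the noise is only known to have finite variance. The central limit theorem does not answer it, because convergence is not uniform over such noise, even on the real line.

Progress has come one problem at a time. For a real-valued mean, the Gaussian constant was attained by Catoni [4] and by Lee and Valiant [16]; see also [25]. For a vector mean, Lugosi and Mendelson [18] attained the Gaussian rate up to a constant. Lee and Valiant [17] obtained constant one in very high dimensions. Gupta, Hopkins and Price [13] asked whether constant one is always possible, and improved the known constant at high confidence. Under constraints, Peng, Prasadan and Neykov [21] determined rates over star-shaped sets, again up to constants. On the negative side, Aden-Ali et al. [1] found non-Gaussian rates in $\ell_p$ norms at small sample sizes.

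Information theory offers a few general comparisons. Gaussian noise is the worst additive noise for a Gaussian signal [7], and for the capacity of networks with a fixed noise law [24]. It is not the worst noise for a single observation of a binary signal [23]. We know of no earlier result that transfers the minimax risk of an arbitrary Gaussian problem to unknown heavy-tailed noise, even up to a constant factor.

In this paper we prove such a transfer, with asymptotic constant one. The technique is to exchange heavy-tailed observations, arriving at Poisson times, for a continuously observed Gaussian signal. Section 2 fixes the setting and states the results. Section 3 bounds the information carried by one observation. Section 4 proves the comparison theorems and gives applications. Auxiliary facts are proved in the appendix. The estimators are obtained from a minimax theorem, and we make no claim about their computational cost.

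## 2 Minimax theory based on the Gaussian model

Let $X_1,\dots,X_n$ be independent with law $P$ on $\mathbb R^d$, where $n\ge2$. The mean $\theta$ of $P$ belongs to a known set $K$. We use two classes of distributions:
$$
\mathcal C(K,\sigma)=\{P:\theta\in K,\ \operatorname{Cov}(X)\preceq\sigma^2I\},\qquad
\mathcal P(K,s)=\{P:\theta\in K,\ \mathbb E XX^\top\preceq s^2I\}.
$$
Coordinates may be dependent, and the shape of the noise may depend on $\theta$. A known non-isotropic bound reduces to this case by a linear change of variables. If $K$ lies in the ball of radius $\rho$ about the origin, then
$$
\mathcal C(K,\sigma)\subset\mathcal P\big(K,\sqrt{\sigma^2+\rho^2}\big).\tag{1}
$$
All procedures may be randomized. For $K=\mathbb R^d$, the following guarantees are known.

**Theorem 1** (Lugosi and Mendelson [18]). *There is an absolute constant $C$ such that, for $n\ge C\log(2/\delta)$, some estimator has Euclidean error at most $C\sigma\big(\sqrt d+\sqrt{\log(2/\delta)}\big)/\sqrt n$ with probability $1-\delta$ under every $P\in\mathcal C(\mathbb R^d,\sigma)$.*

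**Theorem 2** (Gupta, Hopkins and Price [13]). *There are absolute constants $c,C>0$ such that, for $d\ge2$ and $n\ge C\log(1/\delta)\ge C^2d$, the error bound can be taken to be*
$$
(1-c)\sqrt{\frac{2d}{d+1}}\;\sigma\sqrt{\frac{2\log(1/\delta)}{n}}.
$$

To go beyond the unconstrained mean, we use the Gaussian problem itself as the benchmark. The *Gaussian model with precision $\tau$* consists of one observation $Y\sim N(\theta,I/\tau)$. For $f:K\to\mathbb R^m$, put
$$
R_G(f,K,\tau)=\inf_{\hat f}\sup_{\theta\in K}\mathbb E\|\hat f(Y)-f(\theta)\|^2 .
$$
Let $R_n(f,K,\sigma)$ be the corresponding minimax risk from $n$ observations over $\mathcal C(K,\sigma)$. Throughout, $b=1-n^{-1/3}$.

Our first result implies that, for every $K$ in the ball of radius $\rho$ and every bounded $f$,
$$
R_G\Big(f,K,\frac n{\sigma^2}\Big)\ \le\ R_n(f,K,\sigma)\ \le\ \frac1b\,R_G\Big(f,K,\frac{bn}{\sigma^2+\rho^2}\Big).\tag{2}
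$$
The left inequality holds because the class contains the Gaussian laws. The right one involves neither the dimension nor any regularity of $K$ or $f$.

Our second result concerns the mean itself. For any $0<\tau<N=bn/(\sigma^2+\rho^2)$, some estimator satisfies
$$
\|\hat\theta-\theta\|^2\le\frac1b\left(R_G(\mathrm{id},K,\tau)+\frac{2\log(1/\delta)}{(\sqrt N-\sqrt\tau)^2}\right)
$$
with probability at least $1-\delta$. When $K$ is large, $\rho$ can be replaced by the accuracy of a pilot estimator.

## 3 The information in a single observation

**Notation.** We write $\mathrm{KL}$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information, and $\|\cdot\|_F$ for the Frobenius norm. For a random vector $U$, let $\operatorname{mmse}(U\mid Z)=\mathbb E\|U-\mathbb E[U\mid Z]\|^2$. We use the change of measure inequality
$$
\mathbb E_Q\, g\le \mathrm{KL}(Q\|P)+\log\mathbb E_P\, e^{g}.\tag{3}
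$$

**Reduction of variance.** The first bound comes from linear regression.

**Lemma 3.** *Let $\omega$ take finitely many values, and let $f$ and $\theta$ be vector-valued functions of $\omega$. If $\mathbb E[X\mid\omega]=\theta$ and $\mathbb E[XX^\top\mid\omega]\preceq vI$, then*
$$
\mathbb E\|f-\mathbb Ef\|^2-\operatorname{mmse}(f\mid X)\ge\frac1v\,\|\operatorname{Cov}(f,\theta)\|_F^2 .
$$

*Proof.* Put $C=\operatorname{Cov}(f,\theta)=\mathbb E[(f-\mathbb Ef)X^\top]$. The estimator $\mathbb Ef+CX/v$ has risk
$$
\mathbb E\|f-\mathbb Ef\|^2-\frac2v\|C\|_F^2+\frac1{v^2}\operatorname{Tr}\big(C\,\mathbb E[XX^\top]\,C^\top\big).
$$
The last term is at most $\|C\|_F^2/v$. ∎

**A family of logarithmic inequalities.** For high confidence we need a bound that survives a change of measure, after which the data may no longer obey the moment bound. We therefore replace the linear statistic by the logarithm of a quadratic. For $p>0$, set
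$$
a_1=\frac{p+2}{6},\qquad a_2=\frac{2p+1}{6},\qquad\text{so that}\qquad a_1+a_2=\frac{1+p}2 .
$$

**Lemma 4.** *If $Z$ is a real random variable with $\mathbb EZ=0$ and $\mathbb EZ^2<\infty$, then*
$$
\mathbb E\big(1+Z+a_1Z^2+a_2\,\mathbb EZ^2\big)^{-p}\le1 .
$$

*Proof.* Let $F(z)=1+z+a_1z^2$ and $G(z)=1-pz+pa_2z^2$. Both have negative discriminant, so both are positive. Expanding gives
$$
\frac{d}{dz}\big(p\log F+\log G\big)
=p\,\frac{(1+2a_1z)G+(2a_2z-1)F}{FG}
=\frac{2p(p+1)a_1a_2\,z^3}{FG}.
$$
Indeed, the coefficients of $z$ and $z^2$ in the middle numerator are $2a_1+2a_2-p-1$ and $a_2(p+2)-a_1(2p+1)$, and both vanish. The derivative has the sign of $z$, and $F(0)=G(0)=1$. Hence
$$
F(z)^{-p}\le G(z)\qquad\text{for all }z\in\mathbb R.\tag{4}
$$
Now put $B=a_2\mathbb EZ^2$ and $Z'=Z/(1+B)$. Then $1+B+Z+a_1Z^2\ge(1+B)F(Z')$. By (4), the expectation in the lemma is at most
$$
(1+B)^{-p}\,\mathbb EG(Z')=(1+B)^{-p}\Big(1+\frac{pB}{(1+B)^2}\Big).
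$$
This is at most one, because $(1+B)^p\ge1+p\log(1+B)\ge1+pB/(1+B)$. ∎

*Remark 5.* At $p=1$, (4) is the inequality $-\log(1-z+z^2/2)\le\log(1+z+z^2/2)$ behind Catoni's truncation functions [4]. As $p\to0$, it becomes Delyon's inequality [6]. Combining such logarithmic bounds with (3) is the PAC-Bayesian approach to robust estimation of Catoni and Giulini [5] and Holland [14].

**Information under a change of measure.** In the next proposition, the laws $\nu_w$ obey the moment bound, while the observation is drawn from arbitrary perturbations $q_w$ of them.

**Proposition 6.** *Let $W$ be a random variable, and let $(q_w)$ and $(\nu_w)$ be probability kernels to a countable subset of $\mathbb R^d$. Suppose that $\nu_w$ has mean $m_w$ and second moment matrix at most $vI$. Given $W$, let $X$ have law $q_W$. Then, for every $p>0$,*
$$
I(W;X)+p\,\mathbb E\,\mathrm{KL}(q_W\|\nu_W)\ \ge\ \frac{p}{1+p}\cdot\frac{\mathbb E\|m_W-\mathbb Em_W\|^2}{2v}.
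$$

*Proof.* Assume the left side is finite. Let $\Delta=\mathbb E\|m_W-\mathbb Em_W\|^2$, and define
$$
z(w,x)=-\frac{\langle m_w-\mathbb Em_W,\,x\rangle}{v(1+p)},\qquad
\zeta(x)=\mathbb E\,z(W,x)^2,\qquad
U=1+z+a_1z^2+a_2\zeta .
$$
Since $a_1>1/3$, we have $U\ge1/4$.

Integrate $x$ against $\nu_W$ and average over $W$. The mean of $z$ is $-\Delta/(v(1+p))$. The means of $z^2$ and $\zeta$ are each at most $\Delta/(v(1+p)^2)$. Applying (3) to $(q_w,\nu_w)$ for each $w$, and using $\log y\le y-1$, we obtain
$$
\mathbb E\log U(W,X)\le\mathbb E\,\mathrm{KL}(q_W\|\nu_W)-\frac{\Delta}{2v(1+p)}.\tag{5}
$$
In particular, $\log U(W,X)$ is integrable.

For each fixed $x$, the variable $z(W,x)$ has mean zero, so Lemma 4 gives $\mathbb E\,U(W,x)^{-p}\le1$. Apply (3) to the joint law of $(W,X)$ and the product of its marginals. This gives
$$
-p\,\mathbb E\log U(W,X)\le I(W;X).
$$
Adding $p$ times (5) proves the claim. ∎

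## 4 Gaussian guarantees for heavy-tailed data

Fix $s>0$ and put $N=bn/s^2$. We use two auxiliary lemmas, both proved in the appendix. The first reduces our problems to finite priors. In it, $(\Pi_t)$ is a Poisson process of rate $v$.

**Lemma 7.** *There are a number $v>s^2$, a countable set $\mathcal G\subset\mathbb R^d$, and a randomized map from $\mathbb R^d$ to $\mathcal G$ with the following properties.*

1. *The map preserves means, and sends each law in $\mathcal P(K,s)$ to a law with second moment matrix at most $vI$.*
2. *$\Pr(\Pi_N\le n)\ge b$.*
3. *Consider any family of laws on $\mathcal G$, any compact convex action set in $\mathbb R^m$, and any loss that is continuous and convex in the action. The minimax risk from $n$ observations is attained, and equals the supremum of the Bayes risks of finitely supported priors.*

We apply this map to every observation. A finite prior is then a finitely valued random index $\omega$, together with laws $P_\omega$ on $\mathcal G$. These have means $\theta=\theta(\omega)\in K$ and second moment matrices at most $vI$. We write $X^j=(X_1,\dots,X_j)$.

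The second lemma records standard facts about Gaussian observations [12, 26].

**Lemma 8.** *Let $f,g$ be vector-valued functions of a finitely valued $\omega$. Let $Y_t=tg+B_t$, where $B$ is an independent standard Brownian motion. Then*
$$
\frac d{dt}\operatorname{mmse}(f\mid Y_t)=-\mathbb E\|\operatorname{Cov}(f,g\mid Y_t)\|_F^2,\qquad
\frac d{dt}I(\omega;Y_t)=\frac12\operatorname{mmse}(g\mid Y_t).
$$
*Both derivatives are continuous, and are bounded in terms of the ranges of $f$ and $g$. The identities also hold conditionally on any $Z$ such that $(\omega,Z)$ is independent of $B$.*

### Estimation and testing

For a partition of $K$ into finitely many hypotheses, let $e_G(\tau)$ be the minimax probability of choosing a wrong hypothesis in the Gaussian model with precision $\tau$.

**Theorem 9.** *Let $K\subset\mathbb R^d$ be arbitrary.*

1. *For every bounded $f:K\to\mathbb R^m$, there is an estimator $\hat f$ such that*
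$$
\sup_{P\in\mathcal P(K,s)}\mathbb E\|\hat f-f(\theta)\|^2\le b^{-1}R_G(f,K,N).
$$
2. *For every finite partition of $K$, there is a test whose error probability is at most $2b^{-1}e_G(N)$ under every $P\in\mathcal P(K,s)$.*

Together with (1), this proves (2).

*Remark 10.* The theorem cannot be obtained by simulating a Gaussian observation from the sample. Consider $P_\pm=(1-r^2)\delta_0+r^2\delta_{\pm1/r}$ with $r^2=1/(4n)$. These laws have means $\pm r$ and second moment one. The minimax testing error tends to $e^{-1/4}/2\approx0.39$, while the Gaussian error tends to $\Phi(-1/2)\approx0.31$. In particular, the factor 2 for tests cannot be replaced by 1.

The comparison we prove is instead of the "less noisy" type of Körner and Marton [15], whose quadratic form is due to Makur and Polyanskiy [19]. Exchanging observations one at a time is the usual way to tensorize that order [22]. Interpolation with a Poisson number of terms is standard for diluted spin systems [10].

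*Proof of Theorem 9.* Fix a finite prior. Given $\omega$, draw an infinite i.i.d. sequence from $P_\omega$. Let $Y_u=u\theta+B_u$, so that $Y_u/u$ is a Gaussian observation with precision $u$. Define
$$
M(j,u)=\operatorname{mmse}(f(\theta)\mid X^j,Y_u).
$$
Apply Lemma 3 to $X_{j+1}$, conditionally on $(X^j,Y_u)$, and then apply Lemma 8. This gives
$$
v\big(M(j,u)-M(j+1,u)\big)\ge\mathbb E\|\operatorname{Cov}(f(\theta),\theta\mid X^j,Y_u)\|_F^2=-\partial_uM(j,u).\tag{6}
$$
Let $h(t)=\mathbb EM(\Pi_t,N-t)$ for $0\le t\le N$. Both $M$ and $\partial_uM$ are uniformly bounded, so we may differentiate the Poisson series term by term. By (6),
$$
h'(t)=\mathbb E\Big[v\big(M(\Pi_t+1,N-t)-M(\Pi_t,N-t)\big)-\partial_uM(\Pi_t,N-t)\Big]\le0 .
$$
Since $M(j,0)$ is non-increasing in $j$ and $\Pr(\Pi_N\le n)\ge b$,
$$
b\,M(n,0)\le h(N)\le h(0)=M(0,N).\tag{7}
$$
The right side is a Gaussian Bayes risk, so it is at most $R_G(f,K,N)$. Lemma 7, with the closed convex hull of $f(K)$ as action set, proves the first claim.

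For the second claim, let $f(\theta)$ be the standard basis vector indexing the hypothesis that contains $\theta$. If the hypotheses have posterior probabilities $(\pi_i)$, the posterior variance of $f$ is $1-\sum_i\pi_i^2$. Moreover,
$$
1-\max_i\pi_i\ \le\ 1-\sum_i\pi_i^2\ \le\ 2\big(1-\max_i\pi_i\big).
$$
Thus the Bayes error from $X^n$ is at most $M(n,0)$, and $M(0,N)\le2e_G(N)$. Apply (7), and then Lemma 7 with the probability simplex as action set. ∎

**Corollary 11.** *Let $K$ be star-shaped about the origin and contained in the ball of radius $\rho$, and let $f$ be linear. Then*
$$
R_G(f,K,n/\sigma^2)\le R_n(f,K,\sigma)\le\frac{1+\rho^2/\sigma^2}{b^2}\,R_G(f,K,n/\sigma^2).
$$

*Proof.* Let $0<a\le1$. If $Y\sim N(\theta,I/(a\tau))$, then $\sqrt a\,Y$ has precision $\tau$ and mean $\sqrt a\,\theta\in K$. By linearity, $R_G(f,K,a\tau)\le R_G(f,K,\tau)/a$. Use (2) with $a=b/(1+\rho^2/\sigma^2)$. ∎

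We give three further consequences.

*A non-smooth functional.* Let $f(\theta)=\|\theta\|_1/d$. For fixed $L$ and $d\to\infty$, Cai and Low [3] proved that
$$
R_G(f,[-L,L]^d,1)=(1+o(1))\,\beta_*^2L^2\Big(\frac{\log\log d}{\log d}\Big)^2,
$$
where $\beta_*$ is Bernstein's constant. Their estimator uses Hermite polynomials of growing degree, and so relies on Gaussian moments of growing order. Take $K=[-\sigma/\sqrt n,\sigma/\sqrt n]^d$ with $d\le n$. For $n\ge8$, both precisions in (2) lie between $n/(4\sigma^2)$ and $n/\sigma^2$. After rescaling, their formula gives the same asymptotic value at both endpoints. Hence, with only two moments and arbitrary dependence between coordinates,
$$
R_n(f,K,\sigma)=(1+o(1))\,\frac{\beta_*^2\sigma^2}{n}\Big(\frac{\log\log d}{\log d}\Big)^2 .
$$

*Sharp thresholds.* Consider any sequence of testing or exact recovery problems with $\rho/\sigma\to0$. Suppose the Gaussian error tends to zero with $(1-\varepsilon)n$ observations, for a fixed $\varepsilon>0$. Then the error over $\mathcal C(K,\sigma)$ tends to zero with $n$ observations. Every sharp Gaussian threshold in the sample size is therefore also the threshold under finite covariance.

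*Regression and density estimation.* Let $\phi=(\phi_1,\dots,\phi_d)$ be orthonormal in $L^2(\mu)$. Suppose $x\sim\mu$ and $y=\langle\theta,\phi(x)\rangle+\xi$, where $\mathbb E[\xi\mid x]=0$, $\mathbb E[\xi^2\mid x]\le\sigma^2$ and $|\langle\theta,\phi\rangle|\le L$. Then $X=y\phi(x)$ has mean $\theta$ and second moment matrix at most $(\sigma^2+L^2)I$. Similarly, if $x$ has $\mu$-density $\langle\theta,\phi\rangle\le L$, then $X=\phi(x)$ has mean $\theta$ and second moment matrix at most $LI$. Theorem 9 bounds the risks in both models by Gaussian risks. Unlike asymptotic equivalence [2, 20], this one-sided comparison needs no smoothness.

### High-confidence case

For linear targets, we can also control an exponential moment of the squared error.

**Theorem 12.** *Let $K$ be arbitrary, let $A$ be a matrix of operator norm at most one, and let $0<\tau<N$. Put $R=R_G(A,K,\tau)$ and $c=(\sqrt N-\sqrt\tau)^2/2$. There is an estimator $\hat f$ such that, for all $P\in\mathcal P(K,s)$,*
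$$
\mathbb E\exp\big(cb\,\|\hat f-A\theta\|^2\big)\le e^{cR}.
$$
*Consequently, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\|\hat f-A\theta\|^2\le\frac1b\left(R+\frac{2\log(1/\delta)}{(\sqrt N-\sqrt\tau)^2}\right).\tag{8}
$$

*Remark 13.* For no value of the ratio $\tau/N$ can the constant 2 in (8) be reduced, even under Gaussian noise. Proposition 16 proves this. The extremal sets are orthogonal codes, whose sphere-packing exponent has the same form [11].

*Proof of Theorem 12.* Inequality (8) follows from the moment bound by Markov's inequality. By Lemma 7, with the ball of radius $s$ as action set, it suffices to prove the moment bound on average over a finite prior. Let $\mathbb P$ be the joint law of $(\omega,X^n)$.

**Step 1: change of measure.** For each sample of positive probability, let $\hat f$ minimize the posterior expectation of $\exp(cb\|\hat f-A\theta\|^2)$. Let $\mathcal Z$ be the resulting Bayes risk, and define $\mathbb Q$ by
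$$
\frac{d\mathbb Q}{d\mathbb P}=\mathcal Z^{-1}\exp\big(cb\|\hat f-A\theta\|^2\big).
$$
The first-order condition for $\hat f$ reads $\hat f=\mathbb E_{\mathbb Q}[A\theta\mid X^n]$. In particular, $\hat f$ lies in the action set. Writing $\kappa=\mathrm{KL}(\mathbb Q\|\mathbb P)$ and $V_*=\operatorname{mmse}_{\mathbb Q}(A\theta\mid X^n)$, we obtain
$$
\log\mathcal Z=cbV_*-\kappa.\tag{9}
$$

All expectations below are under $\mathbb Q$. Extend the sample by drawing $X_{n+1},X_{n+2},\dots$ independently from $P_\omega$. Let $Q_j$ be the conditional law of $X_{j+1}$ given $(\omega,X^j)$, and put $\kappa_j=\mathbb E\,\mathrm{KL}(Q_j\|P_\omega)$. The chain rule gives $\sum_{j\ge0}\kappa_j\le\kappa$.

**Step 2: a potential.** Using two independent Brownian motions, independent of everything else, set $Y_u=u\theta+B_u$ and $W_w=wA\theta+B'_w$. Define
$$
\begin{aligned}
H(j,u,w)&=I(\omega;W_w\mid X^j,Y_u),\\
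V(j,u,w)&=\operatorname{mmse}(A\theta\mid X^j,Y_u,W_w),\\
\Delta(j,u,w)&=\mathbb E\big\|\mathbb E[\theta\mid X^j,Y_u,W_w]-\mathbb E[\theta\mid X^j,Y_u]\big\|^2 .
\end{aligned}
$$
These functions are uniformly bounded. By the chain rule,
$$
H=I(\omega;W_w\mid X^j)+I(\omega;Y_u\mid X^j,W_w)-I(\omega;Y_u\mid X^j).
$$
Lemma 8 and the Pythagorean identity for conditional expectations therefore give
$$
\partial_wH=V/2,\qquad\partial_uH=-\Delta/2.\tag{10}
$$
Since $A$ is a contraction, we also have
$$
\Delta(j,0,w)\ge V(j,0,0)-V(j,0,w).\tag{11}
$$

**Step 3: the effect of one observation.** Given $\omega$, the variable $W_w$ is independent of the sample and of $Y_u$. Hence
$$
H(j,u,w)-H(j+1,u,w)=I(W_w;X_{j+1}\mid X^j,Y_u).
$$
We apply Proposition 6 conditionally on $(X^j,Y_u)$. For its kernels $q$ and $\nu$, take the averages of $Q_j$ and of $P_\omega$ under the posterior of $\omega$ given $(X^j,Y_u,W_w)$.

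Then $q$ is the conditional law of $X_{j+1}$. The law $\nu$ has mean $\mathbb E[\theta\mid X^j,Y_u,W_w]$ and second moment matrix at most $vI$. Joint convexity of relative entropy gives $\mathbb E\,\mathrm{KL}(q\|\nu)\le\kappa_j$.

Choose $\alpha=\sqrt{\tau/N}$ and $p=\alpha/(1-\alpha)$, so that $p/(1+p)=\alpha$. We obtain
$$
v\big(H(j+1,u,w)-H(j,u,w)\big)\le-\frac\alpha2\Delta(j,u,w)+pv\kappa_j.\tag{12}
$$

**Step 4: interpolation.** Let $\gamma=\alpha N-\tau>0$. As the observations arrive, we withdraw first $Y$ and then $W$. For $0\le t\le N$, put
$$
u(t)=\max\{\tau-\alpha t,0\},\qquad w(t)=\min\{\gamma,\alpha(N-t)\},\qquad h(t)=\mathbb EH(\Pi_t,u(t),w(t)).
$$
For $t<\tau/\alpha$, only $u$ moves. The terms involving $\Delta$ in (10) and (12) cancel, so
$$
h'(t)\le pv\,\mathbb E\kappa_{\Pi_t}.
$$
For $t>\tau/\alpha$, we have $u=0$ and only $w$ moves. By (10), (11) and (12),
$$
h'(t)\le-\frac\alpha2\,\mathbb EV(\Pi_t,0,0)+pv\,\mathbb E\kappa_{\Pi_t}\le-\frac\alpha2\,bV_*+pv\,\mathbb E\kappa_{\Pi_t}.
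$$
The last step uses $V(j,0,0)\ge V_*$ for $j\le n$, and $\Pr(\Pi_t\le n)\ge b$. This second phase has length $\gamma/\alpha$.

For every $j$ we have $\int_0^\infty v\Pr(\Pi_t=j)\,dt=1$. Integrating over both phases therefore gives
$$
h(N)-h(0)\le-\frac\gamma2\,bV_*+p\kappa .
$$
Here $h(N)=0$, because $w(N)=0$. Also, by (10),
$$
h(0)=\frac12\int_0^\gamma V(0,\tau,w)\,dw\le\frac\gamma2V(0,\tau,0)\le\frac\gamma2R,
$$
since $V(0,\tau,0)$ is a Gaussian Bayes risk for a prior on $K$. It follows that $\frac{\gamma}{2p}(bV_*-R)\le\kappa$. Finally,
$$
\frac\gamma{2p}=\frac{(\alpha N-\tau)(1-\alpha)}{2\alpha}=\frac{(\sqrt N-\sqrt\tau)^2}{2}=c .
$$
By (9), $\log\mathcal Z\le cR$. ∎

### Large parameter sets

We pass from second moments to covariances by centering on a separate subsample, as in [14, Section 3]. Suppose that a countably valued pilot $\tilde\theta$, computed from $n_0$ observations, satisfies $\|\tilde\theta-\theta\|\le\rho$ with probability $1-\delta_0$ under every $P\in\mathcal C(K,\sigma)$. Conditionally on a successful pilot, the remaining vectors $X_i-\tilde\theta$ have a law in $\mathcal P(K-\tilde\theta,\sqrt{\sigma^2+\rho^2})$.

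The Gaussian benchmarks are unchanged by translation. Thus (8) and the testing bound hold over $\mathcal C(K,\sigma)$, with $n-n_0$ in place of $n$, with $s^2=\sigma^2+\rho^2$, and with $\delta_0$ added to the failure probability.

**Corollary 14.** *Let $K$ be the set of vectors in $\mathbb R^d$ with at most $\ell$ nonzero entries, where $1\le\ell\le d$. Put $R_1=R_G(\mathrm{id},K,1)$ and $k=\log(2/\delta)$. If $\ell\log(ed/\ell)+k=o(n)$, there is an estimator such that, under every $P\in\mathcal C(K,\sigma)$, with probability at least $1-\delta$,*
$$
\|\hat\theta-\theta\|^2\le(1+o(1))\,\frac{\sigma^2}{n}\Big(R_1^{1/3}+(2k)^{1/3}\Big)^3 .
$$

The proof is in the appendix. When $\ell/d\to0$, one has $R_1=(2+o(1))\ell\log(d/\ell)$ [8]. So the exact Gaussian value $2\sigma^2\ell\log(d/\ell)/n$ is attained whenever $k=o(\ell\log(d/\ell))$. When $R_1=o(k)$, the bound is $2\sigma^2k/n$ to first order, the Gaussian value for a single coordinate. The special case $\ell=d$ gives constant one in both regimes considered in [13], provided that $d+k=o(n)$.

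*Remark 15.* Some dependence on $\rho$ is necessary. Let $K=\{-\rho,\rho\}$, and consider the two laws on $\{\pm\sqrt{\sigma^2+\rho^2}\}$ with these means. Both have variance $\sigma^2$. For even $n$, a balanced sample is equally likely under the two laws. Every test therefore has worst-case error at least
$$
\frac{(1+\rho^2/\sigma^2)^{-n/2}}{2(n+1)}.
$$
On the other hand, $e_G(\tau)\le e^{-\tau\rho^2/2}$. A testing comparison at precision $\tau$ thus requires $\tau\le(1+o(1))\,n\rho^{-2}\log(1+\rho^2/\sigma^2)$. For fixed $\rho>0$, this is smaller than $n/\sigma^2$ by a constant factor.

## 5 Conclusions

Once the mean has been localized, Gaussian noise is asymptotically least favorable among all noise laws with the same covariance bound, up to a vanishing fraction of the sample. This holds for squared-error estimation of any bounded functional over any parameter set. It also holds for composite testing, up to a factor of two in the error probability. For linear targets, high confidence costs an additive term whose constant is optimal over parameter sets.

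Several questions remain. Our procedures require the covariance bound and are not shown to be efficient. The comparison does not cover arbitrary norms as losses. Finally, for a particular $K$, the bound (8) can exceed the exact Gaussian quantile by a constant factor when its two terms are comparable.

## A Technical appendix

### A.1 Additional proofs

**Reduction to finite priors.**

*Proof of Lemma 7.* Round each coordinate independently and without bias to one of the two adjacent multiples of $\eta>0$. Given the observation, the rounding error has mean zero and a diagonal covariance matrix bounded by $(\eta^2/4)I$. So the first claim holds with $\mathcal G=\eta\mathbb Z^d$ and $v=s^2+\eta^2/4$.

By Chebyshev's inequality, a Poisson variable with mean $s^2N=bn$ exceeds $n$ with probability at most $bn/(n-bn)^2=b(1-b)<1-b$. By continuity, the second claim holds for small enough $\eta$.

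For the third claim, let $\mathcal A$ be the action set. The estimators form the set $\mathcal A^{\mathcal G^n}$, which is convex and compact in the product topology. The risk under a fixed law is a uniformly convergent series of continuous convex functions of the estimator, and so is continuous and convex. The average risk is linear in the prior. Fan's minimax theorem [9] permits exchanging minimum and supremum for a function that is continuous and convex on a compact convex set in one argument and concave on a convex set in the other. This gives the equality. The minimum is attained because the worst-case risk is lower semicontinuous. ∎

**Gaussian observations.**

*Proof of Lemma 8.* The posterior given the path up to time $t$ is
$$
\pi_t(\omega)\propto\pi_0(\omega)\exp\big(\langle g(\omega),Y_t\rangle-t\|g(\omega)\|^2/2\big),
$$
which depends only on $Y_t$. Let $\bar f_t$ and $\bar g_t$ be the posterior means. The innovation $\tilde B_t=Y_t-\int_0^t\bar g_u\,du$ is a Brownian motion in the filtration of $Y$, and Itô's formula gives
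$$
d\pi_t(\omega)=\pi_t(\omega)\,\langle g(\omega)-\bar g_t,\,d\tilde B_t\rangle .
$$
Hence $d\bar f_t=\operatorname{Cov}(f,g\mid Y_t)\,d\tilde B_t$, and the first identity follows from the Itô isometry. The drift of $\sum_\omega\pi_t(\omega)\log\pi_t(\omega)$ is $\frac12\sum_\omega\pi_t(\omega)\|g(\omega)-\bar g_t\|^2$, which gives the second. Continuity follows from bounded convergence. For the conditional versions, apply these identities to the law of $\omega$ given $Z$ and average. ∎

**Sparse means.**

*Proof of Corollary 14.* Let $D=\ell\log(ed/\ell)$ and $n_0=\lceil\sqrt{n(D+k)}\rceil$. For each coordinate subspace of dimension $\min\{2\ell,d\}$, take a $1/2$-net of its unit sphere with at most $5^{2\ell}$ points. The union $\mathcal N$ of these nets satisfies $\log|\mathcal N|=O(D)$.

Apply the scalar median-of-means estimator to the first $n_0$ observations in every direction $u\in\mathcal N$. By a union bound, with probability $1-\delta/2$, all the estimates of $\langle u,\theta\rangle$ have error at most $\varepsilon=C\sigma\sqrt{(D+k)/n_0}$, where $C$ is an absolute constant.

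Let $\tilde\theta$ be the first rational vector of $K$, in a fixed enumeration, that agrees with all these estimates to within $2\varepsilon$. Take $\tilde\theta=0$ if there is none. On the good event such a vector exists, and
$$
\|\tilde\theta-\theta\|\le2\max_{u\in\mathcal N}|\langle u,\tilde\theta-\theta\rangle|\le6\varepsilon .
$$
Since $n_0=o(n)$ and $\varepsilon=o(\sigma)$, inequality (8) applies at level $\delta/2$ with $N=(1-o(1))n/\sigma^2$. As $K$ is a cone, $R_G(\mathrm{id},K,\tau)=R_1/\tau$. The choice $\sqrt{\tau/N}=R_1^{1/3}/(R_1^{1/3}+(2k)^{1/3})$ gives the result. ∎

**Optimality of the confidence term.**

**Proposition 16.** *Fix $a,\varepsilon\in(0,1)$, and let $d\to\infty$ with $\log d=o(n)$. Put*
$$
K=\{re_1,\dots,re_d\},\qquad r^2=\frac{2\log d}{an},\qquad \log\frac1\delta=(1+\varepsilon)\,\frac{nr^2(1-\sqrt a)^2}{2}.
$$
*Over $\mathcal C(K,1)$, there is a choice of $\tau$ with $\tau/N\to a$ for which $R=o(r^2)$ and the bound (8) equals $(1+\varepsilon+o(1))r^2$. For large $d$, no estimator has squared error at most $(1-\varepsilon)r^2$ with probability $1-\delta$ under all the laws $N(re_j,I)$.*

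*Proof.* Since $r\to0$, we have $N=(1-o(1))n$. At precision $a'n$ with $a'>a$, the largest coordinate identifies the mean with probability tending to one. So $R_G(\mathrm{id},K,a'n)=o(r^2)$. Letting $a'$ decrease to $a$ slowly enough proves the first claim.

For the second claim, note that any $L$ points of $K$ have average squared distance at least $(1-1/L)r^2$ from any given point. A ball of squared radius $(1-\varepsilon)r^2$ therefore contains at most $1/\varepsilon$ points of $K$.

Let $P_j=N(re_j,I)^{\otimes n}$ and $Q_j=N(\sqrt{a''}\,re_j,I)^{\otimes n}$, where $0<a''<a$. With $j$ uniform and data drawn from $Q_j$, the most probable indices are those of the largest coordinates of the sample mean. After multiplication by $\sqrt n$, the true coordinate has mean $\sqrt{2(a''/a)\log d}$. It is therefore among the $\lfloor1/\varepsilon\rfloor$ largest with probability $o(1)$.

Consequently, for every estimator there is a $j$ such that the event $E=\{\|\hat\theta-re_j\|^2>(1-\varepsilon)r^2\}$ has $Q_j(E)=1-o(1)$. By data processing,
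$$
Q_j(E)\log\frac1{P_j(E)}-\log2\le\mathrm{KL}(Q_j\|P_j)=\frac{nr^2(1-\sqrt{a''})^2}{2}.
$$
For $a''$ close enough to $a$, the right side is at most $\log(1/\delta)/(1+\varepsilon/2)$. Since $\log(1/\delta)\to\infty$, we conclude that $P_j(E)>\delta$ for large $d$. ∎
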